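# A data-rate theorem for plug-and-play distributed state estimation

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

This paper studies how many bits per step the local estimators of state-coupled linear subsystems must exchange. Each subsystem has an arbitrary input known only to itself and a bounded disturbance acting on all its states. The estimator must keep working when any couplings are disconnected.

Let $h_i(S)$ be the sum of the logarithms of the moduli of the unstable zeros from a set $S$ of parents to the output of subsystem $i$. It is infinite if the output matrix annihilates a coupling direction. Under a rank condition on the inputs, bounded errors require a total rate of at least $h_i(S)$ on the links from $S$. If the errors must also vanish in the absence of disturbances, the requirement doubles to $2h_i(S)$. If $h_i(S)>0$, no finite rate gives input-to-state stability. These bounds cover nonlinear and centrally designed estimators.

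Conversely, suppose that the subsystems are detectable, distinct parents act along independent directions, and no subsystem shares an unstable zero with a parent. Then a plug-and-play scheme attains the interior of both rate regions, at any coupling strength and with error bounds independent of the network size.

## 1 Introduction

Large plants are often monitored by a network of Local State Estimators (LSEs), each reconstructing the state of one subsystem [2–5]. Riverso, Farina, Scattolini and Ferrari-Trecate [1] showed that LSEs can be designed in a Plug-and-Play (PnP) fashion, with messages flowing only from parents to children. Under a small-gain condition, their errors stay bounded under disturbances and converge to zero without them. They also ask, link by link, whether transmitting the parent's output is worthwhile. All these schemes exchange real numbers, as do recent distributed observers for locally known inputs [6]. They leave open how much information a parent must actually send.

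For a single plant the answer is the data-rate theorem. The threshold is the sum of the logarithms of the moduli of the unstable poles, both for boundedness and for convergence [7, 8]. Matveev and Savkin [9] treat several sensors through inequalities indexed by sets of channels, and zooming quantizers give input-to-state stability at finite rate [10]. In a network, however, the sender knows neither the receiver's measurements nor its disturbances, and the receiver does not know the sender's input. The case where no communication is needed is covered by unknown-input observers [11, 12].

We determine the rate region for the two requirements of [1], with error bounds that are finite but not prescribed. The lower bounds need Assumption 1 below and the matching construction needs Assumption 2. The region is governed by the zeros of the receiving subsystem and does not depend on the coupling strength. Meeting both requirements costs exactly twice as much as boundedness alone, and a zero outside the unit circle excludes input-to-state stability at every finite rate. To our knowledge, the last two phenomena are new even for a single link.

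The construction uses linear binning [13, 14] with prime fingerprints [15]. Binning for an encoder that does not know the plant input appears in [7]. The converse combines a layered entropy argument, in the spirit of [16], with the cut-and-paste property of protocols [17].

Section 2 states the problem, and Section 3 gives the main results and the design procedure. Section 4 covers PnP operations, Section 5 gives an example and Section 6 concludes. Proofs are collected in the Appendix.

**Notation.** We write $\|\cdot\|$ for the maximum norm and its induced norm, and $(v_1,\dots,v_s)$ for vertical stacking. Floors act componentwise, logarithms are in base 2 and $H$ is Shannon entropy. The forward shift is $\sigma$, and $x^+=\sigma x$.

## 2 Distributed state estimator with digital links

Consider the subsystems
$$
\Sigma_i:\quad x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+w_i,\qquad y_i=C_ix_i, \tag{1}
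$$
for $i=1,\dots,M$, where $x_i\in\mathbb R^{n_i}$ and $\mathcal N_i$ is the set of parents of $\Sigma_i$. The *model* of $\Sigma_i$ consists of all matrices in (1). A *run* is a choice of arbitrary input sequences, together with initial states and disturbances satisfying
$$
\|x_i(0)\|\le1,\qquad \|w_i(t)\|\le 1. \tag{2}
$$

Each coupling $j\to i$ has a link of finite rate $R_{ij}\ge0$. At time $t$ it carries $\lfloor R_{ij}(t+1)\rfloor-\lfloor R_{ij}t\rfloor$ bits, which arrive at time $t+1$. The estimate $\tilde x_i(t)$ and the bits sent by $\Sigma_i$ at time $t$ may be any Borel functions of $u_i$, $y_i$ and the received bits up to time $t$. We set $e_i=x_i-\tilde x_i$ and $R_i(S)=\sum_{j\in S}R_{ij}$.

A *configuration* declares some couplings active and deletes the others, together with their links. Each subsystem knows which of its own couplings are active.

**Problem 1.** Find the rates for which there exist LSEs such that, in every configuration and for every $i$,

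**(a)** $e_i(t)\to0$ in every run without disturbances;

**(b)** $\|e_i(t)\|\le\Gamma_i$ in every run and at all times, for some constant $\Gamma_i$. $\square$

We also consider input-to-state stability:

**(c)** $\|e_i(t)\|\le\alpha(t)+\gamma(\omega)$ in every run with disturbances bounded by $\omega\le1$, where $\alpha(t)\to0$ as $t\to\infty$ and $\gamma(\omega)\to0$ as $\omega\to0$.

The real-valued estimator of [1] has all three properties in every configuration, since deleting a coupling cannot violate its small-gain test. The scale in (2) is immaterial. Replacing 1 by $\omega$ and rescaling the LSEs replaces $\Gamma_i$ by $\omega\Gamma_i$ at the same rates.

## 3 Rate region and decentralized LSE design

For $S\subseteq\mathcal N_i$ let $\mathcal B_i(S)=\sum_{j\in S}\operatorname{Im}A_{ij}$. A sequence $x(t)$, $t\geq0$, is *$S$-invisible* if
$$
C_ix=0,\qquad x^+-A_{ii}x\in\mathcal B_i(S).
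$$
Suppose first that
$$
\mathcal B_i(S)\cap\ker C_i=\{0\}. \tag{3}
$$
An $S$-invisible sequence is then determined by $x(0)$. Hence $x^+=Zx$ for a linear map $Z$ on the space $\mathcal V_i(S)$ of initial values of such sequences. The eigenvalues of $Z$ are the invariant zeros from the couplings with $S$ to $y_i$.

A zero $\zeta$ is *unstable* if $|\zeta|\ge1$. Let $\mathcal X_i(S)\subseteq\mathcal V_i(S)$ be the spectral subspace of the unstable zeros and, counting multiplicities, let
$$
h_i(S)=\sum_{\zeta\text{ unstable}}\log|\zeta| .
$$
If (3) fails we set $h_i(S)=\infty$. The set $S$ is *critical* if (3) fails or $\mathcal X_i(S)\neq\{0\}$. The *zeros of $\Sigma_i$* are those obtained for $S=\mathcal N_i$.

**Assumption 1.** $\operatorname{rank}(A_{ij}B_j)=\operatorname{rank}A_{ij}$ for all $i$ and $j\in\mathcal N_i$.

This says that a parent's input can steer the signal it injects into a given child. In the next theorem we also allow return links from children to parents, operating under the same rules.

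**Theorem 1.** *Let Assumption 1 hold. Consider a configuration in which $\Sigma_i$ has active parents $S$ and no active child. Let $R$ be the total rate of the links between $\Sigma_i$ and $S$, in both directions. If LSE $i$ satisfies (b) in this configuration, then*

*(I) $R\ge h_i(S)$, and in particular (3) holds;*

*(II) if it also satisfies (a), then $R\ge 2h_i(S)$;*

*(III) if it also satisfies (c), then $h_i(S)=0$.*

*Proof.* See Appendix 7.1. $\square$

**Assumption 2.** For every $i$:

(i) the pair $(A_{ii},C_i)$ is detectable;

(ii) the sum of the spaces $\operatorname{Im}A_{ij}$, $j\in\mathcal N_i$, is direct;

(iii) no unstable zero of $\Sigma_i$ is a zero of one of its parents.

**Theorem 2.** *Let Assumption 2 hold.*

*(I) If $R_i(S)>h_i(S)$ for all $i$ and all critical $S$, there are LSEs satisfying (b).*

*(II) If $R_i(S)>2h_i(S)$ for all $i$ and all critical $S$, there are LSEs satisfying (a) and (b), with exponential convergence in (a).*

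*The same LSEs work in every configuration and use no return links. LSE $i$, the encoders on its incoming links and the bound $\Gamma_i$ depend only on the rates of those links and on the models of $\Sigma_i$ and its parents.*

*Proof.* See Section 3.1 and Appendix 7.2. $\square$

Detectability means that the empty set is not critical. Therefore, under Assumptions 1 and 2, **the closure of the set of rates solving Problem 1 is**
$$
\sum_{j\in S}R_{ij}\ \ge\ 2h_i(S)\qquad\text{for all } i \text{ and all } S\subseteq\mathcal N_i . \tag{4}
$$
Multiplying any $A_{ij}$, $j\ne i$, by a nonzero scalar changes neither the assumptions nor (4). The region is empty if (3) fails for some $i$ and $S$. Digital links therefore require at least as many local outputs as coupling directions.

**Remark 1.** Let Assumption 2 hold and let $h_i(\mathcal N_i)$ be finite. By (ii),
$$
\mathcal X_i(S)\cap\mathcal X_i(S')=\mathcal X_i(S\cap S'),\qquad \mathcal X_i(S)+\mathcal X_i(S')\subseteq\mathcal X_i(S\cup S').
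$$
Taking determinants of $Z$ on these spaces gives
$$
h_i(S)+h_i(S')\le h_i(S\cap S')+h_i(S\cup S'). \tag{5}
$$
Add the parents one at a time and give each twice the increase of $h_i$ that it causes. By (5), these rates satisfy (4). So the least total rate into $\Sigma_i$ allowed by (4) is $2h_i(\mathcal N_i)$. $\square$

**Remark 2.** The factor two does not rely on unbounded coupling signals. Suppose $h_i(S)<\infty$. The proof shows that for each $\epsilon>0$ there is a constant $C_\epsilon$ such that $R\ge2h_i(S)-\epsilon$, even if (a) and (b) are required only in runs with $\|A_{ij}x_j(t)\|\le C_\epsilon(1+\Gamma_i)$ for all $t$ and $j\in S$. $\square$

Zeros scale with $A_{ii}$, so Assumption 2(iii) can be enforced by an arbitrarily small perturbation. It does exclude identical neighbours with unstable zeros. Without Assumption 2 we have the following weaker statement.

**Proposition 1.** *Suppose that the estimator of [1] has a Schur error matrix in every configuration, and that $h_i(\mathcal N_i)<\infty$ for all $i$. Then Problem 1 is solvable at some finite rates.*

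*Proof.* See Appendix 7.3. $\square$

### 3.1 Synthesis of LSEs

Throughout this subsection Assumption 2 holds and all $h_i(\mathcal N_i)$ are finite.

**Local processing.** By (3) there is a matrix $K_i$ with range in $\mathcal B_i(\mathcal N_i)$ such that $P_i=I-K_iC_i$ vanishes on $\mathcal B_i(\mathcal N_i)$. The unobservable subspace of $(P_iA_{ii},C_i)$ is $\mathcal V_i(\mathcal N_i)$, as checked in Appendix 7.2.1. Choose $L_i$ so that $\Phi_i=P_iA_{ii}+L_iC_i$ is Schur on the quotient by this subspace. Every subsystem runs
$$
\bar x_i^+=P_i(A_{ii}\bar x_i+B_iu_i)+K_iy_i^+-L_i(y_i-C_i\bar x_i),\qquad \bar x_i(0)=0. \tag{6}
$$
This tracks $x_i$ except along the unstable zero directions, which the parents must supply.

Fix $i$, put $\mathcal X=\mathcal X_i(\mathcal N_i)$ and restrict $Z$ to $\mathcal X$. If $\mathcal X=\{0\}$, the estimate $\bar x_i$ satisfies (a) and (b) with no messages. Otherwise, for each $j\in\mathcal N_i$:

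- let $\varphi_j$ be the monic polynomial whose roots, with multiplicity, are the unstable zeros of $\Sigma_j$;
- let $\Pi_j$ be a matrix acting as the identity on $\operatorname{Im}A_{ij}$ and vanishing on $\operatorname{Im}A_{ik}$ for the other parents $k$.

Parent and child compute, respectively,
$$
r_j=\varphi_j(\sigma)A_{ij}\bar x_j,\qquad \bar r_j=\varphi_j(\sigma)\Pi_j(\bar x_i^+-A_{ii}\bar x_i-B_iu_i),
$$
with the convention $r_j=0$ if the coupling is inactive. Define
$$
q_j(t)=\big\lfloor(r_j(t),\dots,r_j(t+n_i-1))\big\rfloor,\qquad \bar q_j(t)=(\bar r_j(t),\dots,\bar r_j(t+n_i-1)).
$$
Both are available at time $t+\nu$, where $\nu=n_i+\max_{j\in\mathcal N_i}n_j$. On $\mathcal X$ define
$$
F_j=\Pi_j(Z-A_{ii}),\qquad G_j=(F_j,F_jZ,\dots,F_jZ^{n_i-1})\,\varphi_j(Z).
$$

**Lemma 1.** *There is a constant $c$, depending only on the models of $\Sigma_i$ and its parents, with the following property. Whenever (2) holds for these subsystems, some sequence $\xi(t)\in\mathcal X$ satisfies*
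$$
\|\xi(0)\|\le c,\quad \|\xi^+-Z\xi\|\le c,\quad \|x_i-\bar x_i-\xi\|\le c,\quad \|q_j-\bar q_j-G_j\xi\|\le c \tag{7}
$$
*for all $j\in\mathcal N_i$. Moreover, $\bigcap_{j\in\mathcal N_i\setminus S}\ker G_j=\mathcal X_i(S)$ for every $S\subseteq\mathcal N_i$.*

**Coding.** By the last claim there is a constant $c'$ such that, for all $S$ and all $\theta\in\mathcal X$,
$$
\|G_j\theta\|\le2c\ \text{ for all } j\notin S\quad\Longrightarrow\quad \operatorname{dist}(\theta,\mathcal X_i(S))\le c'. \tag{8}
$$
For a block length $\tau$ set
$$
\mu_\tau=c'+c\sum_{s=1}^{\tau}\|Z^{-s}\|,\qquad \mathbb U=\{\theta\in\mathcal X:\|Z^{-\tau}\theta\|\le\mu_\tau\}.
$$
A family $\Delta=(\Delta_j)_{j\in\mathcal N_i}$ of integer vectors is *ambiguous* if some $\theta\in2\mathbb U$ satisfies $\|\Delta_j-G_j\theta\|\le2c$ for all $j$. Its *support* is $\{j:\Delta_j\ne0\}$. Let $Q\ge2$ be the least integer exceeding the modulus of every entry of every ambiguous family. For an integer vector $q$ write $\langle q\rangle=\sum_sq_sQ^{s-1}$.

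**Lemma 2.** *Let the numbers $R_j\ge0$ satisfy $\sum_{j\in S}R_j>h_i(S)$ for all critical $S$. For every large enough $\tau$ there are positive integers $p_j\le2^{\lfloor R_j\tau\rfloor}$ such that no ambiguous family with critical support has $p_j\mid\langle\Delta_j\rangle$ for all $j$.*

For $b=0,1,\dots$, parent $j$ sends $\langle q_j(b\tau)\rangle \bmod p_j$ during the $\tau$ steps starting at $b\tau+\nu$. At time $(b+1)\tau+\nu$ the child finds $\hat\xi_b\in\mathcal X$ and integer vectors $\hat q_j$ such that
$$
\hat\xi_b-Z^\tau\hat\xi_{b-1}\in\mathbb U,\qquad \|\hat q_j-\bar q_j(b\tau)-G_j\hat\xi_b\|\le c,\qquad \langle\hat q_j\rangle\equiv\langle q_j(b\tau)\rangle \pmod{p_j}. \tag{9}
$$
Here $\hat\xi_{-1}=0$. It takes the lexicographically smallest solution, or $\hat\xi_b=0$ if there is none. With $b$ the last decoded block, it forms
$$
\tilde x_i^{(1)}(t)=\bar x_i(t)+Z^{t-b\tau}\hat\xi_b. \tag{10}
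$$
This gives part (I) of Theorem 2. For part (II), a second copy of the construction is applied to the signals $\rho^{-t}x$, $\rho^{-t}u$, $\rho^{-t}y$. They obey the *scaled plant*, in which all matrices $A_{ij}$ (including $A_{ii}$) and $B_i$ are divided by $\rho$.

---

**Algorithm 1**

**Input:** the models of $\Sigma_i$ and its parents, and the rates $R_{ij}$.
**Output:** LSE $i$ and the encoders on its incoming links.

1. Check that $R_i(S)>2h_i(S)$ for all critical $S$. If not, **stop**.
2. Choose $\rho\in(0,1)$ larger than the modulus of every stable zero of $\Sigma_i$ and its parents, with $R_i(S)>2h_i(S)+2n_i\log(1/\rho)$ for all critical $S$.
3. With $R_j=R_{ij}/2$, find one block length and two sets of moduli as in Lemma 2, for the plant and for the scaled plant.
4. Let $\tilde x_i^{(1)}$ be the first estimate and $\Gamma$ its error bound. Let $\tilde x_i^{(2)}(t)$ be $\rho^t$ times the second estimate. Define $\tilde x_i$ by clipping $\tilde x_i^{(2)}$ componentwise to the box $\tilde x_i^{(1)}+[-\Gamma,\Gamma]^{n_i}$.

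---

## 4 Plug-and-play operations

Take a plant whose LSEs come from Algorithm 1. As in [1], subsystems are added and removed offline.

### 4.1 Plugging in operation

A subsystem $\Sigma_{M+1}$ is admitted if Assumption 2 and (3) continue to hold. This test involves only the newcomer, its children and their neighbours. The links into $\Sigma_{M+1}$ receive rates slightly above those of Remark 1. For each child $i$, with previous parent set $\mathcal N_i$, it suffices to choose
$$
R_{i,M+1}>2\big(h_i(\mathcal N_i\cup\{M+1\})-h_i(\mathcal N_i)\big).
$$
Indeed, by (5), adding $M+1$ to any $S\subseteq\mathcal N_i$ raises $h_i$ by at most the difference in parentheses. Hence no existing link needs a higher rate.

Algorithm 1 is then run for the newcomer, its children and its grandchildren. This is one generation more than in [1], because the polynomials $\varphi_j$ of the children can change. All other LSEs stay as they are.

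### 4.2 Unplugging operation

When a parent $j$ or its coupling is removed, the child substitutes $q_j=0$ in (9). Lemma 1 covers this case, so nothing is redesigned and all error bounds remain valid.

## 5 Example

Let $\Sigma_1$ be the scalar system $x_1^+=u_1+w_1$, $y_1=x_1$. Its child $\Sigma_2$ has state $(a,b)$ and, for some $\kappa\ne0$,
$$
a^+=\kappa x_1+w_a,\qquad b^+=\kappa x_1-4a+w_b,\qquad y_2=b .
$$
All poles of this plant are at the origin. With a real-valued link, the cross gain of [1] cancels the coupling in the error dynamics exactly.

Assumptions 1 and 2 hold. Invisible sequences have $b=0$ and $a^+=4a$, so $h_2(\{1\})=2$. For every $\kappa\neq0$ we obtain:

| Requirement | Infimum of $R_{21}$ |
|---|---|
| (b) | 2 bits per step |
| (a) and (b) | 4 bits per step |
| (b) and (c) | no finite rate |

To interpret the table, note that $a^+=4a+y_2^++w_a-w_b$. This is the scalar plant of the classical data-rate theorem, with an input known to the estimator but hidden from the encoder. Each step shifts the base-4 expansion of the error by one place. Boundedness needs one digit per step from above the disturbance level. Convergence needs one digit per step from ever further below it. The encoder cannot tell whether a disturbance is present, so it sends both.

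Assumption 2(iii) cannot simply be deleted. Couple two copies of $\Sigma_2$, replacing $\kappa x_1$ in each by four times the first state of the other. Both have finite $h_i$. Yet the trajectory with both first states equal to $4^t$ has zero outputs, so (b) fails at every rate.

## 6 Conclusions

For arbitrary local inputs and disturbances acting on all states, and under Assumptions 1 and 2, the rates that allow bounded and nominally convergent estimation in every configuration are given by (4), up to its boundary. They are attained by local design at any coupling strength.

We have not optimized the constants $\Gamma_i$, which grow with the block length. The exact region remains open when Assumption 2 fails, and when only one fixed configuration with reciprocal couplings has to be served.

## 7 Appendix

### 7.1 Proof of Theorem 1

Write $A=A_{ii}$, $C=C_i$ and $h=h_i(S)$. All runs below have $u_i=0$.

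Suppose $0\ne v\in\mathcal B_i(S)\cap\ker C$. Start from rest, without disturbances. By Assumption 1, for each real $\lambda$ the inputs $u_j(0)$ can be chosen so that $\sum_{j\in S}A_{ij}x_j(1)=\lambda v$. Then $x_i(2)=\lambda v$ and $y_i=0$ up to time 2. The estimate $\tilde x_i(2)$ takes finitely many values as $\lambda$ varies, contradicting (b).

Hence $h<\infty$, and we may assume $h>0$. The plan is to superpose $k$ independent digit streams at widely separated scales and to show that each must cross the links.

#### 7.1.1 Choice of scales

Let $V\subseteq\mathcal V_i(S)$ be the spectral subspace of the zeros with $|\zeta|>1$, and let $d=\dim V$. Restrict $Z$ to $V$. Then $|\det Z|=2^h$ and $Z^{-s}\to0$ as $s\to\infty$.

Choose coordinates on $V$ whose maximum norm $|\cdot|$ satisfies $\|\theta\|\le|\theta|$. Fix $c$ with $|\theta|\le c\|\theta\|$ on $V$ and $|Z|+1\le c$. Put $D=d\log(2c+1)$ and fix an integer $J\ge6d$.

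We choose scales $\eta_1>\dots>\eta_k>\eta_{k+1}=0$ such that, with $g_\ell=\eta_\ell/(4c^2J)$:

- **(S1)** $\eta_{\ell+1}<\eta_\ell/(4ckJ)$ for $\ell\le k$.
- **(S2)** For $\ell<k$ we have $2ck\eta_{\ell+1}\le1$, and there is a time after which $\|e_i\|\le g_\ell$ in all runs with disturbances bounded by $2ck\eta_{\ell+1}$.
- **(S3)** In each disturbance-free run, $\|e_i(t)\|\le g_k$ for all large $t$.

Under (b), this is possible with $k=1$: take $\eta_1$ so large that $g_1\ge\Gamma_i$. Under (a) and (b), it is possible with $k=2$: take $\eta_2=1/(4c)$ and $\eta_1$ large. Under (c), it is possible for every $k$: take $\eta_1=1/(2ck)$, then each $\eta_{\ell+1}$, $\ell<k$, so small that (S1) holds and $\gamma(2ck\eta_{\ell+1})<g_\ell$.

Let $f(p)=-p\log p-(1-p)\log(1-p)+pD$. We will prove
$$
R\ge k\big(h-f(3d/J)\big). \tag{11}
$$
Letting $J\to\infty$ then gives (I) and (II). For (III), fix $J$ with $f(3d/J)<h$ and let $k\to\infty$, which contradicts $R<\infty$.

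#### 7.1.2 A random disturbance-free run

For $\ell=1,\dots,k$ let $\theta_\ell(0)$ be uniform on $\{|\theta|\le\epsilon\}$, where $0<\epsilon\le1$. Let the dithers $U_\ell(t)$ be uniform on $\{0,\frac1J,\dots,\frac{J-1}J\}^d$. All these variables are independent. Define digits and remainders by
$$
\delta_\ell(t)=\lfloor Z\theta_\ell(t)+U_\ell(t)\rfloor,\qquad \theta_\ell^+=Z\theta_\ell-\delta_\ell .
$$
Then $|\theta_\ell|\le1$ and $|\delta_\ell|\le c$, so each digit takes at most $2^D$ values.

Fix a horizon $N$. Prescribing the first $N$ digits of layer $\ell$ confines $Z^N\theta_\ell(0)$ to a cube of side 2. Given the dithers, this has probability at most $\epsilon^{-d}2^{-Nh}$. Let $\mathsf D$ and $\mathsf U$ collect all digits and all dithers at times before $N$. By independence of the layers,
$$
H(\mathsf D\mid\mathsf U)\ge k\big(Nh-d\log(1/\epsilon)\big). \tag{12}
$$

Put $\xi=\sum_\ell\eta_\ell\theta_\ell$ and $\delta=\sum_\ell\eta_\ell\delta_\ell$, so that $\xi^+=Z\xi-\delta$. Since $(Z-A)V\subseteq\mathcal B_i(S)$, there are linear maps $E_j$ with $\sum_{j\in S}A_{ij}E_j=Z-A$ on $V$.

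To each sample we attach a disturbance-free run. Set $x_i(0)=\xi(0)$ and $x_j(0)=E_j\xi(0)$ for $j\in S$, taking $\epsilon$ small enough for (2). By Assumption 1, choose $u_j(t)$ for $j\in S$, using a pseudo-inverse, so that
$$
A_{ij}x_j(t+1)=A_{ij}E_j\xi(t+1).
$$
All other inputs and initial states are zero. Then $x_i^+=Ax_i+(Z-A)\xi$, and therefore
$$
x_i=\xi+\chi,\qquad y_i=C\chi,\qquad\text{where }\ \chi^+=A\chi+\delta,\quad\chi(0)=0 .
$$
Let $\mathsf M$ be the bits exchanged between $\Sigma_i$ and the other subsystems before time $N$. Then $H(\mathsf M)\le RN$.

#### 7.1.3 The messages predict the digits

For a layer $\ell$ and a time $t<N$, let $\mathsf Y_{\ell,t}$ consist of $\mathsf M$, $\mathsf U$, the first $N$ digits of all layers $m<\ell$, and the first $t$ digits of layer $\ell$. The chain rule gives
$$
H(\mathsf D\mid\mathsf U)\le RN+\sum_{\ell=1}^k\sum_{t<N}H\big(\delta_\ell(t)\mid\mathsf Y_{\ell,t}\big). \tag{13}
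$$

Let $\mathcal E_{\ell,t}$ be the event that a coordinate of $Z\theta_\ell(t)+U_\ell(t)$ lies at distance less than $1/J$ from an integer. For $\ell=k$, include also the event $\|e_i(t)\|>g_k$. The first event has probability at most $2d/J$, because $U_\ell(t)$ is independent of $\theta_\ell(t)$. The probability of the second tends to zero, by (S3) and dominated convergence. So $\Pr(\mathcal E_{\ell,t})\le3d/J\le1/2$ for large $t$.

**Claim.** There is $t_0$, independent of $N$, such that for $t_0\le t\le N-t_0$ any two samples outside $\mathcal E_{\ell,t}$ with the same $\mathsf Y_{\ell,t}$ have the same digit $\delta_\ell(t)$.

Mark the second sample with primes, and build a third run as follows. All subsystems other than $\Sigma_i$ get their primed initial states and inputs. Since $\Sigma_i$ has no active child, they follow their primed trajectories. Subsystem $\Sigma_i$ starts at $\xi'(0)$, with $w_i=\delta-\delta'$ before time $t$ and $w_i=0$ afterwards. The digits of layers $m\le\ell$ agree before time $t$, so $\|w_i\|\le2ck\eta_{\ell+1}$.

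Substitution shows that in the third run $x_i=\xi'+\chi$ up to time $t$. Thus $\Sigma_i$ sees its unprimed measurements, while all other subsystems see their primed ones. The two samples have the same $\mathsf M$. By induction on time, the third run exchanges these same bits before time $t$. It therefore produces the unprimed estimate at time $t$, and its error $e_i''$ satisfies
$$
\xi(t)-\xi'(t)=e_i(t)-e_i''(t).
$$
If $\ell<k$, both errors are at most $g_\ell$ for large $t$, by (S2). If $\ell=k$, the third run is the primed run, and both errors are at most $g_k$ because the samples avoid $\mathcal E_{k,t}$. In either case $|\xi(t)-\xi'(t)|\le2cg_\ell$.

For $m<\ell$ the first $N$ digits agree, so
$$
\theta_m(t)-\theta_m'(t)=Z^{t-N}\big(\theta_m(N)-\theta'_m(N)\big).
$$
For $m>\ell$ we use $|\theta_m-\theta_m'|\le2$. Together these give
$$
\eta_\ell\,|\theta_\ell(t)-\theta_\ell'(t)|\le2cg_\ell+2k\eta_{\ell+1}+2k\eta_1|Z^{t-N}| .
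$$
By (S1), the right side is less than $\eta_\ell/(cJ)$ once $N-t$ is large. Then $|Z\theta_\ell(t)-Z\theta_\ell'(t)|<1/J$. The dithers agree and the samples avoid $\mathcal E_{\ell,t}$, so the two floors coincide. This proves the claim.

Enlarge $t_0$ so that $\Pr(\mathcal E_{\ell,t})\le3d/J$ for $t\geq t_0$. Conditioning on the indicator of $\mathcal E_{\ell,t}$ shows that each term of (13) with $t_0\le t\le N-t_0$ is at most $f(3d/J)$. Each remaining term is at most $D$. With (12),
$$
k\big(Nh-d\log(1/\epsilon)\big)\le RN+kNf(3d/J)+2kt_0D .
$$
Dividing by $N$ and letting $N\to\infty$ gives (11). $\blacksquare$

### 7.2 Proof of Theorem 2

#### 7.2.1 Proof of Lemma 1

Here $O(1)$ denotes a quantity bounded uniformly over times, runs and configurations, by a constant depending only on the models of $\Sigma_i$ and its parents.

An $\mathcal N_i$-invisible sequence satisfies $x^+=P_ix^+=P_iA_{ii}x$. Conversely, a solution of $x^+=P_iA_{ii}x$ that stays in $\ker C_i$ is invisible, because
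$$
x^+-A_{ii}x=-K_iC_iA_{ii}x\in\mathcal B_i(\mathcal N_i).
$$
So $\mathcal V_i(\mathcal N_i)$ is the unobservable subspace of $(P_iA_{ii},C_i)$, and $\Phi_i=Z$ on it. By the choice of $L_i$, the spectral subspace of $\Phi_i$ for eigenvalues of modulus at least one is $\mathcal X$.

In every configuration, $x_i^+=P_i(A_{ii}x_i+B_iu_i+w_i)+K_iy_i^+$. Subtracting (6), the error $\bar e_i=x_i-\bar x_i$ obeys
$$
\bar e_i^+=\Phi_i\bar e_i+P_iw_i.
$$
Let $\xi$ be its spectral component in $\mathcal X$. The other component has Schur dynamics, which gives the first three bounds in (7). Consequently, for each fixed polynomial $\psi$,
$$
\psi(\sigma)\bar e_i=\psi(Z)\xi+O(1).
$$
The same argument for a parent $j$, with the Cayley–Hamilton theorem, gives $\varphi_j(\sigma)\bar e_j=O(1)$.

Let $v_j=A_{ij}x_j$ if the coupling is active, and $v_j=0$ otherwise. In both cases
$$
r_j=\varphi_j(\sigma)v_j+O(1),\qquad v_j=\Pi_j(x_i^+-A_{ii}x_i-B_iu_i-w_i).
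$$
Therefore
$$
r_j-\bar r_j=\varphi_j(\sigma)\Pi_j(\bar e_i^+-A_{ii}\bar e_i)+O(1)=F_j\varphi_j(Z)\xi+O(1).
$$
Stacking $n_i$ consecutive instants and rounding gives the last bound in (7).

By Assumption 2(iii), $\varphi_j(Z)$ is invertible, so it maps every $Z$-invariant subspace onto itself. Hence
$$
\ker G_j=\{\theta\in\mathcal X:F_jZ^t\theta=0\text{ for all }t\ge0\}.
$$
The vector $(Z-A_{ii})Z^t\theta$ lies in $\mathcal B_i(\mathcal N_i)$. By Assumption 2(ii), it lies in $\mathcal B_i(S)$ exactly when its components $F_jZ^t\theta$, $j\notin S$, vanish. So $\theta\in\bigcap_{j\notin S}\ker G_j$ if and only if the sequence $Z^t\theta$ is $S$-invisible, that is, $\theta\in\mathcal X_i(S)$. $\blacksquare$

#### 7.2.2 Proof of Lemma 2

Write $\mathrm{poly}$ for any quantity bounded by a polynomial in $\tau$. The eigenvalues of $Z^{-1}$ lie in the closed unit disc, so $\|Z^{-\tau}\|$ and $\mu_\tau$ are $\mathrm{poly}$.

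We first count the ambiguous families with a given critical support $S$. Let
$$
\mathbb Y(\mu)=\{\theta\in\mathcal X_i(S):\|Z^{-\tau}\theta\|\le\mu\}.
$$
This is the image under $Z^\tau$ of a ball of $\mathcal X_i(S)$. When $\mu$ is $\mathrm{poly}$, its volume in that space is at most $\mathrm{poly}\cdot2^{\tau h_i(S)}$.

Let $\theta$ be a witness for an ambiguous family with support $S$. By (8), $\theta$ lies within $c'$ of $\mathbb Y(\mu)$, where $\mu=2\mu_\tau+c'\|Z^{-\tau}\|$. Take a maximal 1-separated subset of $\mathbb Y(\mu)$. The open balls of radius $1/2$ in $\mathcal X_i(S)$ about its points are disjoint and lie in $\mathbb Y(\mu+\|Z^{-\tau}\|)$. So this subset has at most $\mathrm{poly}\cdot2^{\tau h_i(S)}$ points.

Each family under consideration lies within a distance independent of $\tau$ from $(G_j\theta')_j$, for one of these points $\theta'$. Hence there are at most $\mathrm{poly}\cdot2^{\tau h_i(S)}$ such families.

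Entries of ambiguous families have size $2^{O(\tau)}$. If $\Delta_j\ne0$, then $\langle\Delta_j\rangle\ne0$, since the first nonzero entry of $\Delta_j$ is not a multiple of $Q$. Also $|\langle\Delta_j\rangle|\le2^{O(\tau)}$, so this integer has $O(\tau)$ prime divisors.

If $R_j=0$, set $p_j=1$. Otherwise draw $p_j$ uniformly among the primes up to $X_j=2^{\lfloor R_j\tau\rfloor}$, independently for different $j$. By Chebyshev's bound there are at least $X_j/(2\log X_j)$ such primes. In both cases, for $\Delta_j\ne0$,
$$
\Pr\big(p_j\text{ divides }\langle\Delta_j\rangle\big)\le\mathrm{poly}\cdot2^{-R_j\tau}.
$$
The probability that the conclusion of the lemma fails is therefore at most
$$
\sum_{S\text{ critical}}\mathrm{poly}\cdot2^{\tau\left(h_i(S)-\sum_{j\in S}R_j\right)},
$$
which is less than one for large $\tau$. We fix a successful choice, so the resulting code is deterministic. $\blacksquare$

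#### 7.2.3 Proof of (I)

Apply Lemma 2 with $R_j=R_{ij}$. Any $\tau$ consecutive steps carry at least $\lfloor R_{ij}\tau\rfloor$ bits, so the residues fit on the links. We show by induction that
$$
\xi(b\tau)-Z^\tau\hat\xi_{b-1}\in\mathbb U,\qquad \|\xi(b\tau)-\hat\xi_b\|\le c'. \tag{14}
$$
For $b=0$ the inclusion follows from $\|\xi(0)\|\le c$.

Assume the inclusion holds for $b$. By (7), the true values $\xi(b\tau)$ and $q_j(b\tau)$ solve (9), so the decoder finds a solution. The family $\Delta_j=\hat q_j-q_j(b\tau)$ is ambiguous, with witness $\theta=\hat\xi_b-\xi(b\tau)$, and $p_j\mid\langle\Delta_j\rangle$ for all $j$. By Lemma 2 its support $S$ is not critical, so $\mathcal X_i(S)=\{0\}$. Now (8) gives $\|\theta\|\le c'$. Finally, by (7),
$$
\big\|Z^{-\tau}\big(\xi((b+1)\tau)-Z^\tau\hat\xi_b\big)\big\|\le c'+c\sum_{s=1}^\tau\|Z^{-s}\|=\mu_\tau ,
$$
which is the inclusion for $b+1$.

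In (10) we have $t-b\tau<2\tau+\nu$. Before the first decoding, $t<\tau+\nu$ and $\tilde x_i^{(1)}=\bar x_i$. Hence (7) and (14) give, at all times,
$$
\|x_i-\tilde x_i^{(1)}\|\le\Gamma:=c+(c+c')\sum_{s=0}^{2\tau+\nu}\|Z^s\| .
$$
Every quantity used depends only on the models of $\Sigma_i$ and its parents and on the rates $R_{ij}$. $\blacksquare$

#### 7.2.4 Proof of (II)

Scaling leaves the spaces $\mathcal B$ and $\mathcal V$ unchanged and divides the zeros by $\rho$. By step 2 of Algorithm 1, no stable zero of $\Sigma_i$ or of a parent becomes unstable. So Assumption 2 at $i$ and the critical sets are unchanged, while $h_i(S)$ grows by at most $n_i\log(1/\rho)$.

Lemma 2 thus applies to both plants with $R_j=R_{ij}/2$. Both residues fit on the link, since $2\lfloor R_{ij}\tau/2\rfloor\le\lfloor R_{ij}\tau\rfloor$.

In every run the box in step 4 contains $x_i$. Consequently
$$
\|e_i\|\le\min\big\{2\Gamma,\ \|x_i-\tilde x_i^{(2)}\|\big\},
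$$
which gives (b). In a disturbance-free run the scaled signals satisfy (2). The argument of Section 7.2.3 then gives $\|x_i(t)-\tilde x_i^{(2)}(t)\|\le\Gamma'\rho^t$ for a constant $\Gamma'$, which proves (a). $\blacksquare$

### 7.3 Proof of Proposition 1

In the estimator of [1], the parents enter the update of $\tilde x_i$ only through the sum over active couplings of
$$
m_{ij}=A_{ij}\tilde x_j-L_{ij}(y_j-C_j\tilde x_j)=A_{ij}x_j-(A_{ij}+L_{ij}C_j)e_j .
$$
Replace $m_{ij}$ by $\lfloor m_{ij}\rfloor$. This adds a bounded disturbance to Schur error dynamics, so all errors stay bounded. With constants now depending on the whole plant,
$$
\sum_j\lfloor m_{ij}\rfloor=\sum_jA_{ij}x_j+O(1)=K_i\big(y_i^+-C_i(A_{ii}\tilde x_i+B_iu_i)\big)+O(1).
$$
At time $t+1$ the child therefore knows this integer sum up to a fixed error. The parents send $\lfloor m_{ij}\rfloor$ modulo one sufficiently large integer, as in [18], and the child recovers the sum exactly. This gives (b) at finite rates.

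Choose $\rho<1$ above the spectral radii of the error matrices of the finitely many configurations. Running a second copy on the scaled plant, and clipping as in Section 7.2.4, gives (a) as well. $\blacksquare$
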